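# A universal limit law for stochastic approximation algorithms with a Brownian drift function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-dimensional stochastic approximation algorithms with bounded error terms. The normalized step lengths are assumed to approach a constant, and the conditional variances a positive $C^1$ function of the position, both at a Hölder rate. We prove that for almost every continuous drift function, in the sense of Wiener measure, $n^{2/3}(X_n-X_\infty)$ converges in distribution. The drift is held fixed and is not averaged over. Apart from an explicit scale factor, the limit is the same for all these drifts and algorithms. It is the mean Gibbs measure of integrated Brownian motion conditioned to stay positive, and its tails are of order $x^{-3/2}$. The result covers the urn of Hill, Lane and Sudderth for almost every urn function.

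## 1 Introduction and preliminaries

This paper takes up a case that Renlund leaves aside in the final remark of [R11], that of a drift which is not differentiable. We use the same class of processes.

**Definition 1.** A *stochastic approximation algorithm* with drift $f:[0,1]\to\mathbb R$ is a $[0,1]$-valued process with
$$X_{n+1}-X_n=\gamma_{n+1}[f(X_n)+U_{n+1}].$$
Here $X_n,\gamma_n,U_n$ are adapted to a filtration $\{\mathcal F_n\}$ and, with $\mathbb E_n=\mathbb E(\cdot\mid\mathcal F_n)$ and some constant $K$,
$$1/K\le n\gamma_n\le K,\qquad |U_n|+|f(X_n)|\le K,\qquad |\mathbb E_n(\gamma_{n+1}U_{n+1})|\le K/n^2 .$$

If $f$ is continuous, then $X_\infty=\lim X_n$ exists a.s. and $f(X_\infty)=0$ [R10, Theorem 1]. One then wants the size and the distribution of $X_n-X_\infty$.

At a smooth stable zero $p$, with $n\gamma_n\to\gamma$ and nonvanishing noise, the answer depends on $\hat\gamma=-\gamma f'(p)$. The limit is normal if $\hat\gamma\ge1/2$, while $n^{\hat\gamma}(X_n-p)$ converges a.s. if $0<\hat\gamma<1/2$; see [Ch54, Fa68, MR73, R11, Zh16]. Nonsmooth drifts are treated in [Ke78, KP95] and, for constant step lengths, in [ZX26]. These results concern an isolated zero at which the drift has a scaling limit. A Brownian path has no isolated zeros, so they do not apply to a continuous function chosen according to Wiener measure. We prove a limit theorem for that case.

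Fix $\gamma>0$ and a continuous function $\sigma$ on $[0,1]$ that is positive and $C^1$ on $(0,1)$. An algorithm is of *type $(\gamma,\sigma)$* if, for some constants $K$ and $\beta>0$,
$$|n\gamma_{n+1}-\gamma|+|\mathbb E_nU_{n+1}^2-\sigma^2(X_n)|\le K\big(|f(X_n)|+1/n\big)^\beta .\tag{1.1}$$
No Markov property is assumed. "Almost every $f$" refers to standard Brownian motion on $[0,1]$ with a standard normal initial value. Theorem 2 states that, for almost every $f$ and every algorithm of type $(\gamma,\sigma)$ with drift $f$,
$$\Big(\frac{2n}{\gamma\sigma^2(X_\infty)}\Big)^{2/3}(X_n-X_\infty)\xrightarrow{d}\xi,\qquad 
\frac{P(\xi\in dy)}{dy}=E\bigg[\frac{e^{-\mathcal V(y)}}{\int_{\mathbb R}e^{-\mathcal V}}\bigg].\tag{1.2}$$
Here $\mathcal V$ is two-sided integrated Brownian motion, started at rest and conditioned to stay positive.

The form of this limit goes back to Golosov's theorem for Sinai's walk [Go84]; see [Br86, Of14] for diffusions in Brownian potentials. Golosov's theorem averages over the environment, because in a fixed environment the walk sees one valley, whose shape keeps changing. In (1.2) the algorithm does the averaging itself. On the length scale $2^{-k}$, its valley contains two wells of almost equal depth with probability at least $c/k$, and it then chooses between them at random. Since $\sum 1/k=\infty$, its law spreads over more and more valleys. We show that the weights of these valleys hardly depend on their fine shapes, so that a law of large numbers applies.

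The role of rare, nearly degenerate wells is familiar in physics [FH91], and that of critical barrier heights in simulated annealing [Ha88]. The conditioned process was introduced in [GJW99].

Sections 1.2 and 1.3 collect lemmas. Section 2 localizes the process up to logarithmic factors and compares it with a diffusion over an unbounded time range. Section 3 proves (1.2) and applies it to urns.

### 1.1 Notation

Let $\mathbf P$ be the law of a Brownian motion $f$ on $[-1,2]$ with $f(-1)$ uniform on $[1,2]$, conditioned on $f(2)\in[-2,-1]$. Extend $f$ by constants to $\mathbb R$. Read from either end, $f$ is a Brownian motion conditioned on an event of positive probability. Its restriction to $[0,1]$ has the null sets specified above, so we may work with $\mathbf P$. Let $\mathcal G_k$ be generated by the values of $f$ on $2^{-k}\mathbb Z$. The symbols $\mathbb P$ and $\mathbb E$ refer to a process with $f$ fixed.

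Since $f(0)f(1)\ne0$ a.s., only the values of $\sigma$ on a compact subset of $(0,1)$ matter. By considering countably many modifications, we may assume that $\sigma$ is positive and $C^1$ on $\mathbb R$, and constant on each side of $[0,1]$. Put
$$a=\gamma^2\sigma^2/2,\qquad \kappa=2/(\gamma\sigma^2),\qquad V'=-f,\qquad \Phi'=-\kappa f,$$
$$V_{x,r}(y)=r^{-3/2}\big(V(x+ry)-V(x)\big),\qquad |y|\le3 .$$

**Definition 2.** A *perturbed diffusion* is an Itô process, started in $[-1,2]$ at a time $t_0\ge1$, with
$$dY_t=t^{-2}a_t\lambda_t\,dt+t^{-1}\sqrt{2a_t}\,dB_t .$$
The coefficients are adapted and satisfy
$$\Big|\frac{a_t}{a(Y_t)}-1\Big|\le\delta_t,\qquad \Big|\frac{\lambda_t}{t\kappa(Y_t)}-f(Y_t)\Big|\le\delta_te_t,$$
where $e_t=|f(Y_t)|+t^{-1/3}$ and $\delta_t=\min(Ke_t^\beta,1/10)$. The process with no perturbation is *the diffusion* $Z$. Its generator is $t^{-2}a(\partial^2-t\Phi'\partial)$.

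The martingale part of $Y$ converges. Hence $Y$ crosses an interval against a drift bounded away from zero only finitely often, and so $Y$ converges to a zero $Y_\infty$ of $f$.

For large $t$ we write
$$L=\ln t,\quad \ell=t^{-2/3},\quad v_0=L^2t^{-1/3},\quad \omega=(\ln L)^{3/2},\quad t^+=t\exp\{(\ln L)^{3/4}\}.$$
The letters $c,C$ denote positive constants and $\Lambda$ denotes a power $L^C$. All three may change from line to line.

A quantity is *negligible* if it is $O(L^{-C})$ for every $C$. An event holds *w.h.p.* if its complement has negligible probability. Negligibility survives multiplication by $\Lambda$ and summation over $t,2t,4t,\dots$.

A *window* is an interval of length at most $\Lambda\ell$ on which $|f|\le\Lambda t^{-1/3}$. Statements about windows hold for each fixed choice of the exponent. *Log-time* is time measured by $ds/s$. Every statement with a direction has a mirror image, which we use without comment.

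### 1.2 Lemmas on the drift

Let $N=\lfloor L(\ln L)^{3/4}/(10\omega)\rfloor$. For $0\le i<N$ put
$$t_i=te^{10i\omega/L},\qquad g_i^\pm=(L/3\pm\omega)/t_i .$$
The intervals $[g_i^-,g_i^+]$ are disjoint. For $x\le z$ let
$$D_z(x)=\max_{x\le y\le y'\le z}\big(\Phi(y')-\Phi(y)\big).$$
Call $i$ *slow* for $z$ if the interval $\{x: g_i^-\le D_z(x)\le g_i^+\}$ has length at least $d_i=L^{1/4}t_i^{-2/3}$. Consider the following properties.

- **(G1)** $|f(x)-f(y)|\le C\sqrt{L(|x-y|+t^{-2})}$ for all $x,y$.
- **(G2)** If $f\ge-v_0$ on an interval $I\subset[-2,3]$, then $I\cap\{f\le4v_0\}$ is covered by $L^7$ intervals of length $\ell$, and $\int_{I\cap\{f\ge v_0\}}1/f\le C(\ln L)^{2/3}$.
- **(G3)** No $z\in[-1,2]$ has more than $N/4$ slow indices.

We call $f$ *$t$-good* if these properties and their mirror images hold with every $s\ge\sqrt t$ in place of $t$.

**Lemma 1.** *Under $\mathbf P$, the function $f$ is $t$-good w.h.p.*

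*Proof.* We may compute with unconditioned Brownian motion. Property (G1) is Lévy's modulus of continuity.

For (G2), let $v\le1/2$ be dyadic and $N_v=\ln^2(1/v)+(\ln L)^{4/3}$. From a point where $f\le v$, the path falls below $-v$ within distance $v^2$ with probability at least $c$. Use the strong Markov property and sum over starting points in $v^2\mathbb Z$. Except with probability $Cv^{-2}e^{-cN_v}$, the set $I\cap\{f\le v\}$ is then covered by $N_v$ intervals of length $v^2$ whenever $f\ge-v$ on $I$. The sum of these probabilities is negligible. Taking $v\asymp v_0$ gives the first claim. The integral is at most
$$C+C\sum_v\min(1/v,N_vv)\le C(\ln L)^{2/3}.$$

For (G3), fix $z$ and read $f$ leftwards. At the first point $x$ where $D_z=g_i^-$ we have $f(x)\le0$. Put $B_u=f(x-u)-f(x)$. If $i$ is slow, then
$$\int_0^s\kappa(x-u)B_u\,du\ge-2\omega/t_i\qquad\text{for } s\le d_i .$$
Replacing $\kappa(x-u)$ by $\kappa(x)$ costs at most $Cd_i^2\sup|B|$. By (1.4) below and scaling, the conditional probability is at most $L^{-1/20}$.

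Whether $i$ is slow is decided before $D_z$ enters the next interval, and the end point $-1$ affects at most one index. So the probability of $N/4-1$ slow indices is at most $2^NL^{-cN}\le\exp\{-cL(\ln L)^{1/4}\}$. The same bound holds for slightly wider intervals and slightly smaller $d_i$, which lets us restrict $z$ to a grid of mesh $t^{-3}$.

Finally, it is enough to check dyadic $s$ in (G1) and (G2), and integer $s$ in (G3). ∎

Suppose $f$ is good. If $\operatorname{osc}_J\Phi\le L^2/t$ and $|J|\ge L^2\ell$, then (G1) forces $|f|\le v_0$ on $J$. So by (G2),
$$\operatorname{osc}_J\Phi\le L^2/t\quad\Longrightarrow\quad|J|\le L^7\ell.\tag{1.3}$$
Also, an interval of length $\Lambda\ell$ is a window as soon as $|f|\le\Lambda t^{-1/3}$ at one of its points. Within a window, $\Phi(y)-\Phi(x)=\kappa(x)(V(y)-V(x))+o(1/t)$.

We next construct $\mathcal V$. Let $I$ be an integrated Brownian motion. We use the following result of [GJW99], also stated in [DW12, (5)]: if $I(0)=x>0$ and $I'(0)=y$, then
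$$P(I>0\text{ on }[0,T])\sim h_0(x,y)\,T^{-1/4}\quad\text{as }T\to\infty,\qquad h_0(x,y)>0.\tag{1.4}$$
The process $\Xi_u=(e^{-3u/2}I(e^u),e^{-u/2}I'(e^u))$ is a time-homogeneous Gaussian Markov process with a nondegenerate invariant law $\mathsf g$. Let $T_u$ be its semigroup, killed when the first coordinate reaches $0$, acting on $L^2(\mathsf g)$ over the right half-plane.

**Lemma 2.** *There are positive functions $h,\hat h$ with $\langle h,\hat h\rangle=1$ and*
$$\|e^{u/4}T_u-h\otimes\hat h\|\le Ce^{-cu}.$$
*Both are $O(e^{\delta|\zeta|^2})$ for every $\delta>0$.*

*Proof.* Let $p_u$ be the unkilled transition density with respect to $\mathsf g$. The correlations of $\Xi_0$ and $\Xi_u$ tend to $0$. Hence, for each $\delta$ and large $u$,
$$\|p_u(\zeta,\cdot)\|_2+\|p_u(\cdot,\zeta)\|_2\le Ce^{\delta|\zeta|^2}.\tag{1.5}$$
So $T_u$ is Hilbert–Schmidt. Its kernel is strictly positive, since a Gaussian bridge can follow any smooth positive path with the given end data.

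By Jentzsch's theorem, the spectral radius is a simple, strictly dominant eigenvalue with positive left and right eigenfunctions. By (1.4) it equals $e^{-u/4}$, and $h$ is a multiple of $h_0$. The growth bounds follow from (1.5). ∎

Take the stationary version of the $h$-transform of $\Xi$, with marginal law $h\hat h\,\mathsf g$. Let $\mathcal V(y)$ be $y^{3/2}$ times its first coordinate at time $\ln y$, and use an independent copy for $y<0$. This defines $\mathcal V$, whose law we denote by $Q$. It is self-similar with index $3/2$. By Lemma 2, $\sup_{[1,2]}\mathcal V$ has all moments. Hence so does $\sup_{[0,1]}\mathcal V$, and $\mathcal V$ is continuous with $\mathcal V(0)=0$.

Let $\Pi$ be the $\sigma$-finite law of $V$ when $V(0)=0$ and $V'$ is a two-sided Brownian motion with $V'(0)$ distributed by Lebesgue measure.

**Lemma 3.** *(a) For small $v$,*
$$\Pi(V>-v\text{ on }[-1,1])\le Cv^{2/3}\qquad\text{and}\qquad Q(\mathcal V(1)\le v)\le Cv^{5/3}.$$

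*(b) There is $c>0$ with the following property. Let $f$ be a Brownian bridge on $[0,1]$ with $|f(1)-f(0)|\le r^{-c}$, and let $x$ minimize $V$ on $[0,1]$. Let*
$$F=\{V(0)-V(x)>\alpha_0,\ V(1)-V(x)>\alpha_1\},\qquad \alpha_0,\alpha_1\ge0 .$$
*Then, for $\phi:C[-3,3]\to[0,1]$ and any continuation of $V$ outside $[0,1]$,*
$$\big|E\big[1_F\big(\phi(V_{x,r})-Q\phi\big)\big]\big|\le C(1+\operatorname{Lip}\phi)\,r^c .$$

*Proof.* Suppose that a level $m$ and an event $H$ are determined by $V$ on $[-\rho,\rho]$, and that on $H$
$$\rho|V'(0)|+|m|\le C\rho^{3/2}+C\rho\operatorname{osc}_{[-\rho,\rho]}V'.$$
Form $\Xi^\pm$ from $y\mapsto V(\pm y)-m$. Under $\Pi$ they evolve independently from time $\ln\rho$ on. By scaling, their initial measure $\nu$ on $H$ has $\int e^{c|\zeta|^2}d\nu\le C\rho^{1/2}$. By (1.5), after a fixed time it has a density of $L^2$-norm at most $C\rho^{1/2}$. So, for $\delta\ge C\rho$ and any function $G$ of $(\Xi^-,\Xi^+)_{\ln\delta}$,
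$$\Pi\big[\,|G|\,;H,\ V>m\text{ for }\rho\le|y|\le\delta\big]\le C\rho^{1/2}(\rho/\delta)^{1/2}\|G\|_2.\tag{1.6}$$

(a) The first bound is (1.6) with $m=-v$ and $\rho=v^{2/3}$. For the second, note that Lebesgue measure is invariant for $(I,I')$. So the $Q$-law of the path on $[1/2,3/2]$ has a density with respect to $d\mathcal V(1)\otimes\Pi$. On positive paths this density is a constant times $\hat h\,\mathsf g$ at the left end, which is bounded, times $h$ at the right end, which has bounded $L^2$-norm. By (1.6), the density of $\mathcal V(1)$ at $v$ is at most $Cv^{2/3}$.

(b) Put $\delta=r^{c_1}$ with $c_1$ small, and take $c\le c_1/4$. Outside an event of probability $Cr$, we have $|f(y)-f(y')|\le|y-y'|^{0.49}$ for $|y-y'|\le2\delta$.

If $0<x<2\delta$, then $f(x)=0$ and $V\ge V(x)$ on $[2\delta,\delta^{1/2}]$. For Brownian motion this has probability at most a positive power of $\delta$, by (1.4). The same is true for the bridge, whose density on $[0,\delta^{1/2}]$ has bounded second moment. So we may assume that $x\in[2\delta,1-2\delta]$.

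Divide this range into intervals of length $\rho\asymp r^3$. Fix one, with midpoint $z$, and let $m$ be the minimum of $V$ on it. Replace $V_{x,r}$ by the function that equals $r^{-3/2}(V(z+ry)-m)$ for $r\le|y|\le3$ and is linear in between. This changes $\phi$ by $O(r\operatorname{Lip}\phi)$, and the same interpolation changes $Q\phi$ by no more. Call the new functional $\tilde\phi$.

The Gaussian transition densities show that the law of $f$ on $[z-\delta,z+\delta]$ has a density with respect to $\Pi$ which depends only on $f(z\pm\delta)$ and is at most
$$C\delta^{-1/2}\exp\{|f(1)-f(0)|\,|f(z+\delta)-f(z-\delta)|\}.$$
Multiply it by the conditional probability that $F$ holds and that $V>m$ outside $[z-\delta,z+\delta]$. The product is a function $G$ as in (1.6), with $\|G\|_2\le C\delta^{-1/2}$.

The contribution of our interval to $E[1_F(\tilde\phi-Q\tilde\phi)]$ is therefore
$$\nu\,T_{\ln(r^2/\rho)}^{\otimes2}\;\tilde T\;T_{\ln(\delta/3r)}^{\otimes2}\,G .$$
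Here $\tilde T$ is the killed transition operator from radius $r^2$ to radius $3r$, weighted by $\tilde\phi-Q\tilde\phi$. Apply Lemma 2 to the two outer factors. The leading term vanishes by the definition of $Q$. The remainder is at most $C\rho\,\delta^{-1}(r/\delta)^{c_2}$, where $c_2$ is the rate in Lemma 2. Sum over the intervals and take $c_1$ small. ∎

By part (a) and scaling,
$$Qe^{-\mathcal V(y)}\le C|y|^{-5/2}.\tag{1.7}$$
So $\int e^{-\mathcal V}<\infty$ a.s., and (1.2) defines a probability law.

Let $\Psi$ equal $0$ on $[-0.1,0.1]\cup[0.7,0.8]$, equal $1$ at $0.4$, equal $3$ outside $(-0.2,0.9)$, and be linear in between. Given constants $M$ and $K_0$, call $\mathsf v\in C[-3,3]$ *$k$-split* if

- **(S1)** $|\mathsf v/M-\Psi|\le1/100$;
- **(S2)** $\mathsf v\le K_0/k$ within distance $k^{-2/3}$ of $0$, and within the same distance of some $y_2\in[0.69,0.81]$;
- **(S3)** $\int_{-3}^3e^{-k\mathsf v/(10M)}\le K_0k^{-2/3}$.

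**Lemma 4.** *One can choose $M$ and $K_0$ so that, for large $k$, there is a $Ck$-Lipschitz functional $\phi_k:C[-3,3]\to[0,1]$ that vanishes off the $k$-split functions and has $Q\phi_k\ge c/k$.*

*Proof.* It suffices to show that (S1)–(S3), with $1/200$ and $K_0/2$ in place of $1/100$ and $K_0$, have $Q$-probability at least $c/k$. Indeed, a perturbation of size $c/k$ then leaves the function $k$-split.

Let $Q'$ agree with $Q$ on $[-0.1,0.1]$ and continue by unconditioned integrated Brownian motions. Then $dQ/dQ'$ is the indicator of positivity times a positive weight, which depends on the data at $\pm0.1$ and $\pm3$.

Let $J=[0.65,0.85]$, and let $\chi$ be a smooth $[0,1]$-valued function that equals $1$ on $J$ and is supported in $[0.6,0.9]$. Under $Q'$ we have $\mathcal V=\mathcal V_0+\Theta\chi$, where $\Theta$ is Gaussian and independent of $\mathcal V_0$. The weight depends on $\mathcal V_0$ only.

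By the support theorem, for large $M$ and suitable $c,C$, the following event has positive $Q'$-probability:

- $|\mathcal V/M-\Psi|\le1/1000$;
- $\mathcal V\ge c$ off $J\cup[-0.1,0.1]$;
- $|\Theta|\le C$, and the weight is at least $c$.

On this event $m=\min_J\mathcal V$ is attained at some $y_2\in[0.69,0.81]$. Consider the variables
$$k\sup_{|y-y_2|\le k^{-2/3}}(\mathcal V-m)\qquad\text{and}\qquad k^{2/3}\int_Je^{-k(\mathcal V-m)/(10M)}.$$
The first is tight on our event by Lemma 3(b). So is the second, because $Q'(\mathcal V(y)\le m+v)\le Cv^{2/3}$ for $y\in[0.68,0.82]$ by Lemma 3(a). The corresponding variables at $0$ are tight by self-similarity. All four depend on $\mathcal V_0$ only.

Thus, for large $K_0$, there is a set of $\mathcal V_0$ of probability at least $c$ for which all four are below $K_0/8$ and our event occurs for some value of $\Theta$. For such $\mathcal V_0$, the values of $\Theta$ giving $0<m<1/k$ form a bounded interval of length $1/k$. Each of them yields a positive path with the required properties. ∎

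The next lemma shows that near ties are rare. For a large integer $k$ put
$$b=\lceil\ln^2k\rceil,\qquad \epsilon=k^{-1/3}.$$
For $x\in\mathbb R$, let $z$ be the nearest point of $2^{-k-b}\mathbb Z$. For $l<k+b$ put
$$\Delta_l(x)=2^{3l/2}\Big(\min_{2^{-l-1}\le|y-z|\le2^{-l}}V(y)-\min_{|y-z|\le2^{-k-b-1}}V(y)\Big).$$
We write $3J$ and $5J$ for concentric dilations of an interval $J$.

**Lemma 5.** *Let $k-k^{1/100}\le k_0\le k_1<k+b$, and let $J$ have length $2^{-k_0}$, with $5J\subset[-1,2]$. Let $S\subset[k_1,k+b)$ contain no two consecutive integers, and let $\epsilon_l>0$ for $l\in S$. Given $\mathcal G_{k_1+3}$, the probability that some $x\in J$ satisfies*
$$\Delta_l>0\ \ (k_0\le l<k_1),\qquad \Delta_l\ge-\epsilon\ \ (k_1\le l<k+b),\qquad|\Delta_l|\le\epsilon_l\ \ (l\in S)$$
*is at most $C\prod_{l\in S}(2k^{1/20}\epsilon_l)+e^{-k^{1/20}}$.*

*Proof.* All probabilities are conditional on $\mathcal G_{k_1+3}$. Let $E_z$ be the stated event at a grid point $z$. Let $F_z$ be the event that $\Delta_l(z)>0$ for all $k_0\le l<k+b$. The events $F_z$ and $F_{z'}$ are incompatible if $2^{1-k-b}\le|z-z'|\le2^{-k_0-1}$. Hence $\sum_z1_{F_z}\le C$.

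For $l\ge k_1$, choose a smooth $\psi_l$ that equals $-2^{-3l/2}$ for $|y-z|\le2^{-l-2}$, vanishes for $|y-z|\ge2^{-l-1}$, and is monotone in between. We can arrange that $\psi_l'=0$ on $2^{-k_1-3}\mathbb Z$ and that $\int(\psi_l'')^2\le C$. For $\theta\in[0,k^{-1/20}]^S$ put
$$\psi^\theta=2\epsilon\sum_{k_1\le l<k+b}\psi_l+\sum_{l\in S}\theta_l\psi_l .$$
Its squared Cameron–Martin norm is at most $Ck^{-0.09}$. Therefore
$$\mathbf P(E_z)\le2\,\mathbf P(V-\psi^\theta\in E_z)+Ce^{-ck^{0.09}}.$$

Adding $\psi_l$ to $V$ raises $\Delta_l$ by $1$ and lowers no other $\Delta_{l'}$. So $V-\psi^\theta\in E_z$ implies $V\in F_z$. Moreover, for $l\in S$,
$$\Delta_l(V-\psi^\theta)=\Delta_l(V-\psi^0)-\sum_{l'\in S,\ l'\ge l}2^{-3(l'-l)/2}\theta_{l'} .$$
This map of $\theta$ preserves volume. For fixed $V$, the set of $\theta$ with $V-\psi^\theta\in E_z$ thus has volume at most $\prod_S2\epsilon_l$. Average over $\theta$ and sum over $z$. ∎

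### 1.3 Lemmas on the dynamics

Here and in Section 2, $f$ is $t$-good and $Y$ is a perturbed diffusion. The bounds are uniform in $f$ and in the starting point. In Lemmas 6 and 7 they are also uniform in $t_0\le t$.

**Lemma 6.** *Let $[p,q]$ be a window and $t\le s_0\le s_1\le\Lambda t$. Condition on the past at a stopping time in $[s_0,s_1]$, at which $Y=x$.*

*(a) If $x\in[p,q]$ and $\Phi(q)=\max_{[p,q]}\Phi$, then the probability of reaching $q$ before $p$ and before time $s_1$ is at most*
$$\Lambda\exp\{-s_0(\Phi(q)-\max\nolimits_{[p,x]}\Phi)\}.$$

*(b) If $x\le q$ and $J=[p,p']\subset[p,q]$, then the time spent in $J$ before reaching $q$ and before $s_1$ has mean at most*
$$\Lambda t^{2/3}\exp\{s_1(\max\nolimits_{[p,q]}\Phi-\min\nolimits_J\Phi)\},$$
*and it has an exponential tail on this scale.*

*(c) Let $s_1\le t^+$, and let $[x-R,x+R]$ be a window on which $\operatorname{osc}\Phi\le L^{0.92}/t$. Then w.h.p., within time $t^{3/4}$, the process visits either both points $x\pm R$, or a point within $L^7\ell$ of $x$ where $\Phi=\Phi(x)-L^{0.95}/t$.*

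*Proof.* In the window, $|\lambda_s+s\Phi'(Y_s)|\le\eta:=\Lambda t^{-\beta/3}/\ell$, and $\eta(q-p)=o(1)$.

(a) The function
$$(s,w)\mapsto\int_p^w\exp\{s(\Phi(y)-\Phi(q))+\eta(q-y)\}\,dy$$
decreases in $s$, and by Itô's formula it gives a supermartingale. At $q$ it is at least $\ell/\Lambda$, unless $q-p$ is so small that the claim is trivial. Optional stopping gives (a).

(b) With $W=s\Phi(y)+\eta y$, put
$$u(s,w)=\int_w^qe^{W(y)}\int_{J\cap(-\infty,y]}e^{-W}\,dy .$$
Then $u''+\lambda_su'\le-1_J$ and $|\partial_su|\le\Lambda u/t$. So the mean is at most $\Lambda t^2\sup u$, which is the stated bound. It holds from every stopping time, and this gives the exponential tail.

(c) Consider the largest interval about $x$ on which $|\Phi-\Phi(x)|<L^{0.95}/t$. By (1.3) it is a window, and by (b) it is left within time $t^{2/3+o(1)}$ w.h.p. By (a), the probability of leaving at a high end before visiting the opposite point $x\pm R$ is negligible. ∎

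**Lemma 7.** *W.h.p. the process stays in $[-2,3]$ after time $t$, and the following hold after time $t$.*

- **(C1)** *If $Y$ crosses an interval of length at least $\ell$ from left to right, then $f\ge-v_0$ on it.*
- **(C2)** *In an interval of length $\ell$ on which $\max f=v\ge4v_0$, the process spends log-time at most $C\ell/v$.*
- **(C3)** *$Y$ never passes from $x$ to $y$ if these points lie in a common window and $\Phi(y)-\Phi(x)\ge(L/3+\omega/2)/t$.*

*Proof.* The martingale part $\mathsf M$ of $Y$ has quadratic variation at most $C/s$ after time $s$. Outside $[-1,2]$ the drift points inwards, with speed at least $c$ in log-time. Gaussian tail bounds give the first claim. By Lévy's modulus, w.h.p. for all $s'\ge s\ge t$,
$$|\mathsf M_{s'}-\mathsf M_s|\le C\sqrt{L\big(t^{-1}\ln(s'/s)+t^{-2}\big)}\le\tfrac\gamma8v_0\ln(s'/s)+\tfrac\ell2.\tag{1.8}$$

Where $|f|\ge v_0/2$, the drift in log-time has the sign of $f$ and size at least $\gamma|f|/2$. Together with (G1) and (1.8), this gives (C1). It also shows that, after entering the interval in (C2), the process gets a distance $\ell$ beyond it in log-time $C\ell/v$. By (C1) it does not return.

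For (C3), let $x<y$. We may assume that $\Phi(x)\le\Phi\le\Phi(y)$ on $[x,y]$. Let $t'=L^Ct$ with $C$ large. By (C1) and (G2) at time $t'$, the part of the passage after $t'$ raises $\Phi$ by at most $1/t$.

Place a grid of mesh $t^{2/3}/\Lambda$ on $[t,t']$. By (1.8), we can make it so fine that, in a window, $Y$ moves at most $\rho=\ell/\Lambda$ in one step, and $t\Phi$ varies by $o(1)$ over distance $3\rho$. Consider the first grid time after the last visit to $x$ preceding the climb, and let $x_1$ be the position at that time. The process then reaches the first point to the right where
$$\Phi=\Phi(x_1)+(L/3+\omega/3)/t,$$
and it does so before reaching $x_1-2\rho$ and before $t'$. By Lemma 6(a), this has probability at most $\Lambda t^{-1/3}e^{-\omega/3}$ for each of the $\Lambda t^{1/3}$ grid times. ∎

## 2 A localization theorem

**Theorem 1.** *Let $f$ be $t$-good, and let $Y$ be a perturbed diffusion with $t_0\le t/L$. Then w.h.p. $Y$ visits $Y_\infty$ during $[t,t^+]$, and $|Y_s-Y_\infty|\le L^8\ell$ for all $s\ge t$.*

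*Proof.* Put $z=Y_\infty$, and assume the conclusions of Lemma 7 at $t/L$ and at every $t_i$. Suppose that $Y<z$ throughout $[t,t^+]$. We shall find too many slow indices.

Let $I=[\min_{[t,t^+]}Y,z]$. By (C1), or by (G1) if $I$ is short, $f\ge-v_0$ on $I$. By (C2) and (G2), the log-time spent in $\{f>4v_0\}$ during $[t,t^+]$ is at most $C(\ln L)^{2/3}$.

The periods $P_i=[t_i,t_ie^{\omega/L}]$ have total log-length about $(\ln L)^{3/4}/10$. So, for at least half of the indices $i$, the process spends time at least $t/L$ of $P_i$ in $I\cap\{f\le4v_0\}$. By (G2), it then spends time at least $t/\Lambda$ in a single interval $J=[x,x+\ell L^{-3}]$ of a fixed grid, with $|f(x)|\le5v_0$.

Let $q$ be the first point to the right of $x$ where $\Phi-\Phi(x)$ equals $g_i^-$ or $-L/t_i$. By (1.3), $[x,q]$ is a window. By Lemma 6(b), the time spent in $J$ during $P_i$, between the first entrance and the next visit to $q$, has mean at most $\Lambda te^{-\omega/2}$. The exponential tail allows a union bound over all $J$ and $i$.

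So we may assume that $Y$ visits $q$ during $P_i$ and then returns to $J$. By (C3), this is possible only if $\Phi(q)=\Phi(x)+g_i^-$. In the same way, $Y$ visits a point $p<x$ with $\Phi(p)=\Phi(x)+g_i^-$ during $P_i$. Both points lie to the left of $z$.

Let $x'$ minimize $\Phi$ on $[p,q]$. Then $D_z(x')\ge g_i^-$. Since $f(x')=0$, property (G1) gives $x'-p\ge cL^{1/3}t_i^{-2/3}\ge d_i$.

On the other hand, $Y$ travels from $p$ to $z$ after time $t_i$. A minimal climb of height $g_i^+$ in $[p,z)$ would start where $-v_0\le f\le0$, and so would lie in a window by (1.3). Hence (C3) gives $D_z(p)\le g_i^+$. Thus $i$ is slow for at least half of the indices, contrary to (G3).

For the second claim, apply the first at time $t/L$. Then $Y$ visits $z$ during $[t/L,t]$. The interval between $z$ and any later position is crossed in both directions. By (C1) and (G2) at time $t/L$, its length is at most $L^8\ell$. ∎

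### 2.1 Comparison with the diffusion

A perturbation acts over $t^{1/3}$ relaxation times of a single well during $[t,2t]$. The next lemma shows that its effect nevertheless accumulates only by a power of $L$. We use the standard Schauder, interior gradient and local maximum estimates for parabolic equations [Li96].

**Lemma 8.** *Let $f$ be $s_1$-good, with $s_1$ large and $s_2>s_1$. Let $\tilde Z$ be the diffusion for a Hölder drift $\tilde f$ with*
$$\eta_0:=s_2^{1/3}\sup|f-\tilde f|\le1 .$$
*Let $\phi:\mathbb R\to[0,1]$ have Lipschitz constant at most $(\ln s_2)^Cs_2^{2/3}$ on the windows of time $s_2$. It may depend on the past up to $s_1$. Put $u(s,x)=\mathbb E_{s,x}\phi(\tilde Z_{s_2})$. Then*
$$|\mathbb E\phi(Y_{s_2})-\mathbb Eu(s_1,Y_{s_1})|\le(\ln s_2)^C\eta_0^{1/3}+\text{a term negligible at time }s_1 .$$

*Proof.* **Step 1: a local equation.** Consider a window $J$, of length at least $\ell$, and a period inside $[t,2t]$ ending at $s'$. Measure space in units of $\ell$, and use the backward time $\theta=t^{4/3}(1/s-1/s')\le t^{1/3}$. For $\tilde Z$ killed on leaving $J$, the backward equation is
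$$\dot w=a(w''-W'w'),\qquad w|_{\partial J}=0 .$$
We take data with values in $[0,1]$, with Lipschitz constant $\Lambda$, and vanishing on $\partial J$. Normalize $m=e^{-W}$ by $\int m/a=1$. Then
$$|W|+|W'|\le\Lambda,\qquad|\dot W|+|\dot W'|\le\delta:=\Lambda t^{-1/3}.$$
We claim that $v=\dot w$ satisfies
$$\|v(\theta)\|_\infty\le\Lambda/\theta\qquad\text{for }\theta\ge1/t.\tag{2.1}$$

The argument is in the style of Nash [Na58]. Let $q$ be the least even integer above $\sup|W|+L$, and put
$$N_p=\int|v|^p\frac ma,\qquad G_p=\int mw'^2|v|^p,\qquad D=\int mv'^2v^{q-2}.$$
Since $(mw')'=mv/a$ and $|w|\le1$, integration by parts gives
$$N_{q+1}\le q\sqrt{G_qD},\qquad G_q\le N_{q+1}+q\sqrt{G_qD},\qquad G_0\le N_1 .$$
Hence $G_q\le4q^2D$ and $N_{q+1}\le2q^2D$. Differentiating the equation gives
$$\frac ma(\dot v-\dot Wv)=(mv')'-(m\dot Ww')',$$
and therefore
$$\dot N_q\le q\delta N_q-q(q-1)\big(D-\delta\sqrt{DG_{q-2}}\big).$$
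Put $\alpha=4q\delta$ and use $G_{q-2}\le\alpha^{-2}G_q+\alpha^{q-2}G_0$. We obtain
$$\dot N_q+\tfrac12q(q-1)D\le\alpha N_q+\alpha^qN_1.\tag{2.2}$$
By Jensen's inequality, $y=N_q^{1/q}$ satisfies $q\dot y\le-y^2/16$ whenever $y\ge32\alpha$. So $y\le32\alpha+16q/\theta\le\Lambda/\theta$.

Now integrate (2.2) over an interval of length $\min(1,\theta/2)$ ending at $\theta$, and use $\|v\|_\infty^q\le|J|q^2e^{\sup W}D$. By the choice of $q$, we get $\|v\|_\infty\le\Lambda/\theta$ at some time in that interval. The equation gives $\|w'\|_\infty\le\Lambda(1+\|v\|_\infty)$. The maximum principle for $\dot v=a(v''-W'v')-a\dot W'w'$ now yields (2.1).

**Step 2: the local error.** In the same units, $Y$ has instantaneous generator $a_\theta(\partial^2+b_\theta\partial)$, where
$$|a_\theta/a-1|+|b_\theta+W'|\le\eta:=\Lambda t^{-\min(\beta,1)/3}+Ct^{1/3}\sup|f-\tilde f| .$$
We show that the mean of $w$ along $Y$, stopped on $\partial J$, changes by at most $\Lambda\eta^{1/3}$ over the period. We may assume that $\eta\le1/(8|J|)$.

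The range $\theta\le\theta_0:=\eta^{2/3}$ contributes at most $\Lambda\theta_0^{1/2}$, by the Lipschitz bound. On the remaining range, the drift of $w$ along $Y$ is at most $C\eta(|v|+|w'|)$ in absolute value. The integral of $|v|$ is at most $\Lambda$, by (2.1).

To treat $w'$, cut this range into $\Lambda$ blocks, on each of which $\theta$ at most doubles and $W'$ varies by at most $1/(8|J|)$. On a block, put $\psi(y)=\sup_\theta|w'(\theta,y)|$ and $\bar v=\sup|v|$. The equation gives, almost everywhere,
$$|\psi'+b_\theta\psi|\le\psi/(2|J|)+C\bar v .$$
Let $g'(y)=(y-\min J)\psi(y)$. Then $g''+b_\theta g'\ge\psi/2-\Lambda\bar v$ and $\operatorname{osc}g\le\Lambda/\theta_0$. By Itô's formula, $\mathbb E\int\psi(Y)\,d\theta\le\Lambda/\theta_0$ on the block. The total error is therefore at most $\Lambda(\theta_0^{1/2}+\eta/\theta_0)\le\Lambda\eta^{1/3}$.

**Step 3: summation.** Cut $[s_1,s_2]$ at the times $2^{-i}s_2$, and consider one period $[t,s']$. Let $J$ be the interval of radius $8L^8\ell$ about $Y_t$. By Theorem 1, w.h.p. it is a window and $Y$ stays in its middle half.

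The function $u(s',\cdot)$ has Lipschitz constant $\Lambda/\ell$ on this window, by hypothesis or by the interior gradient estimate. Multiply it by a cutoff that equals $1$ on the middle half, and use the product as data for $w$. Since $w\le u$, Step 2 gives
$$\mathbb Eu(t,Y_t)\ge\mathbb Eu(s',Y_{s'})-\Lambda\eta^{1/3}-\text{a negligible term}.$$
Sum over the periods, and apply the result also to $1-\phi$. ∎

### 2.2 Applications to the diffusion

**Lemma 9.** *Let $Z$ start at a fixed time. W.h.p. the following hold.*

*(a) $\Phi(Z_t)\le\Phi(Z_\infty)+L^{1/100}/t$.*

*(b) If $r=2^{-k}$ and $t=k^{2/5}r^{-3/2}$, then $V(y)\ge V(Z_\infty)-k^{-3/8}r^{3/2}$ whenever $|y-Z_\infty|\le r$.*

*Proof.* We first show that, for fixed $t'\in[2t,\Lambda t]$, w.h.p.
$$\Phi(Z_{t'})\le\min_{t\le s\le t'/2}\Phi(Z_s)+\omega/t.\tag{2.3}$$
Let $J$ be the interval of radius $8L^8\ell$ about $Z_t$, and let $\nu$ be $dx/a$ normalized on $J$. Put
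$$u(s,x)=\mathbb E_{s,x}\big[e^{t\Phi(Z_{t'})};\ Z\text{ stays in }J\big],\qquad w=ue^{-t\Phi}.$$
As in [Gr75], we let the exponent of a norm vary with time. For $p$ frozen at the value $s/t$,
$$\partial_s\int w^p\,d\nu=\text{const}\cdot s^{-2}p(p-1)\int u^{p-2}u'^2e^{-s\Phi}\,dx\ge0 .$$
Norms on a probability space increase with $p$, so $\|w(s)\|_{L^{s/t}(\nu)}$ increases with $s$. It equals $1$ at $t'$. Hence $\int w(s)\,d\nu\le1$.

The local maximum estimate on cylinders of radius $\ell/\Lambda$ gives $w\le\Lambda$ on the middle half of $J$, for $s\le t'/2$. Take a lattice through $Z_t$ with mesh $\ell L^{-10}$. Apply Markov's inequality at the first visit to each of its $\Lambda$ points in that half. This proves (2.3).

For (a), use (2.3) with initial time $t\exp\{-2(\ln L)^{3/4}\}$ and final time $t$. By Theorem 1, $Z_\infty$ is among the visited points.

For (b), take $t'=L^{20}t$. Theorem 1, (G1) and (2.3) give
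$$\Phi(Z_\infty)\le\min_{t\le s\le Lt}\Phi(Z_s)+2\omega/t.\tag{2.4}$$
A lattice point $x$ next to $Z_\infty$ is visited before $t^+$. By (G1), $\operatorname{osc}\Phi\le CL^{0.9}/t$ on $[x-2r,x+2r]$. Apply Lemma 6(c) at the first visits to all lattice points with this property. Its second alternative contradicts (2.4). So every $y$ with $|y-Z_\infty|\le r$ is visited during $[t,Lt]$, and (2.4) gives (b). ∎

We shall also *freeze* the diffusion. Consider a period of length $t^{3/4}$ beginning at a time $s\asymp t$, and stop on leaving a window. After a deterministic time change by a factor $1+o(1)$, the law of $Z$ has a Girsanov density with respect to the homogeneous diffusion with generator $s^{-2}a(\partial^2-s\Phi'\partial)$. The exponent has quadratic variation at most $\Lambda t^{-5/12}$. So the density is $1+o(1)$ outside an event of probability $O(t^{-10})$ under either law.

**Lemma 10.** *Let $t=k2^{3k/2}$, and suppose that $V_{x,2^{-k}}$ is nonnegative and $k$-split. Describe points by the coordinate $y$ in $x+2^{-k}y$, and put $A_1=[-0.11,0.11]$ and $A_2=[0.69,0.81]$. There is a time $t_*\asymp t$, an integer power of $1+1/k$, such that if $Z_{t_*}\in A_1\cup A_2$, then each of the events*
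$$Z_\infty\in[0.2,0.9]\qquad\text{and}\qquad Z_\infty\in[-0.2,0.6]$$
*has conditional probability at least $c$.*

*Proof.* Note that $\ell=k^{-2/3}2^{-k}$. Let $x_1=x$, and let $x_2$ be the point with coordinate $y_2$. Put
$$W_s=s(\Phi-\Phi(x)),\qquad R(s)=\int_{x_1}^{x_2}e^{W_s},$$
with integrals in the original variable. Let $t_*$ be the first power of $1+1/k$ at which $R\ge K_1\ell t^{1/3}/L$, where $K_1$ is a large constant.

Then $\max_{[x_1,x_2]}W_{t_*}=L/3+O(\ln L)$. So $W_{t_*}=\theta V_{x,2^{-k}}+o(1)$, with $0.33k\le\theta M\le0.36k$. For $t_*\le s\le3t_*$, conditions (S1)–(S3) give
$$|W_s|\le C\text{ within }\ell\text{ of }x_1\text{ and }x_2,\qquad\int_{|y|\le3}e^{-W_s}\le C\ell,\qquad\partial_s\ln R\asymp L/t.\tag{2.5}$$
These constants do not depend on $K_1$. By (C3), w.h.p. the walls $y=-0.2$ and $y=0.9$ are never reached.

From each point between the walls, one of $x_1,x_2$ can be reached along a path on which $W_s$ rises by at most $L/40$. Apply Lemma 6(b) to short intervals and sum. It follows that $x_1$, $x_2$ or a wall is reached within time $t^{3/4}/2$, except with probability $O(t^{-10})$. The same bound holds for each stage of the cycles below. We may therefore cut cycles off at a wall or after time $t^{3/4}$, and freeze the diffusion during each of them.

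A *cycle from $x_1$* runs until $x_1+\ell$, and then until $x_1$ or $x_2$. By (2.5) and the usual scale and speed formulas, it has mean duration $\asymp t^2\ell^2=t^{2/3}$. It ends at $x_2$ with probability $\asymp\ell/R(s)$.

Let $P$ be the probability of visiting $x_2$ during $[t_*,t_*+t/L]$. Let $\bar n$ be the expected number of cycles begun before that visit and before $t_*+t/(2L)$. Wald's argument gives
$$P\ge c\,\bar n\,\ell/R(t_*)-o(1),\qquad Ct^{2/3}\,\bar n\ge(1-P-o(1))\,t/L .$$
Hence $P\ge c/K_1$.

After the visit, use cycles from $x_2$, which run until $x_2-\ell$ and then until $x_2$ or the point $y=0.2$. They have mean duration at least $ct^{2/3}$. So at most $Ct^{1/3}/L$ of them are expected to begin in a period of length $t/L$. Each reaches $y=0.2$ with probability at most $C\ell/R(s)$.

By the geometric growth of $R$, the probability that a cycle begun before $2t_*$ does so is at most $C/K_1\le1/2$. Later cycles are covered by (C3) at time $2t_*$. This proves the claim for the first event. For the second, interchange the wells. ∎

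### 2.3 Applications to stochastic approximation algorithms

**Lemma 11.** *Let $f$ be Hölder continuous with exponent $0.49$, with $f(0)f(1)\neq0$, and let $X$ be an algorithm of type $(\gamma,\sigma)$ with drift $f$. For large $n_0$, one can couple $(X_n)_{n\ge n_0}$ with a perturbed diffusion $Y$ and times $\tau_n$ so that, with probability tending to $1$ as $n_0\to\infty$,*
$$X_n=Y_{\tau_n}\quad\text{and}\quad|\tau_n-n|\le n^{0.55}\qquad\text{for all }n\ge n_0 .$$

*Proof.* We may take $\beta\le1/3$. Put $\Delta=X_{n+1}-X_n$ and $e=|f(X_n)|+n^{-1/3}$, and suppose that $e$ is small. Then $|\Delta|\le C/n$ and
$$\mathbb E_n\Delta=\frac\gamma n\big(f(X_n)+O(e^{1+\beta})\big),\qquad\mathbb E_n\Delta^2=\frac{2a(X_n)}{n^2}\big(1+O(e^\beta)\big).$$
These relations remain true in the natural filtration of $X$. By Taylor expansion, the decreasing function $\lambda\mapsto\mathbb E_n[(1-\exp(-\lambda\Delta))/\lambda]$ has a root
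$$\lambda=n\kappa(X_n)\big(f(X_n)+O(e^{1+\beta})\big).$$

Thus $\Delta$ is centred in the natural scale of the diffusion with generator $\partial^2+\lambda\partial$. Skorokhod's construction embeds its law at an exit time $\theta$ from a random subinterval of $[-C/n,C/n]$. Itô's formula gives $\mathbb E_n\Delta^2=2(1+O(e))\,\mathbb E_n\theta$.

Run this diffusion at the constant speed that makes the mean duration $1$, and join the pieces, starting at $\tau_{n_0}=n_0$. The durations have uniformly bounded exponential moments, and $\tau_n-n$ is a martingale.

Switch to the unperturbed equation as soon as $|f(X_n)|$ exceeds a small constant, or $|t-n|>n^{0.55}$ during step $n$. Since $f(X_n)\to0$, the probability of ever switching tends to $0$. During step $n$ we have $|f(Y_t)-f(X_n)|\le Cn^{-0.49}\le Ce^{1+\beta}$. So $Y$ satisfies Definition 2. ∎

## 3 A limit theorem

**Theorem 2.** *Fix $\gamma>0$ and a continuous function $\sigma$ on $[0,1]$ that is positive and $C^1$ on $(0,1)$. For almost every $f$, the following holds for every stochastic approximation algorithm with drift $f$ that satisfies (1.1):*
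$$\Big(X_\infty,\ \Big(\frac{2n}{\gamma\sigma^2(X_\infty)}\Big)^{2/3}(X_n-X_\infty)\Big)\xrightarrow{d}(X_\infty,\xi),$$
*where $\xi$ is independent of $X_\infty$ and has the density in (1.2). Moreover, a.s. $|X_n-X_\infty|\le n^{-2/3}\ln^9n$ for all large $n$.*

*Proof.* Parts 1–5 concern the diffusion $Z$, started at a fixed time and place. Part 6 returns to the algorithm.

Let $\mu$ be the law of $Z_\infty$ given $f$. We use $k$, $b$, $\epsilon$ and $\Delta_l$ as in Lemma 5. All times that occur have $L\asymp k$. An error term that depends on $f$ is called negligible if its $\mathbf P$-mean is negligible. Such a term tends to $0$ a.s., faster than any power of $k$. By (G1), we may disregard intervals near $-1$ and $2$, since they contain no zeros.

**Part 1: the weights do not depend on fine details.** Let $|k_0-k|\le k^{1/100}$ and $k_1\ge k_0+b$, and put $\pi=\mathbf E[\mu\mid\mathcal G_{k_1}]$. We claim that
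$$\sup_\phi\Big|\int\phi\,d\mu-\int\phi\,d\pi\Big|\quad\text{is negligible},\tag{3.1}$$
where the supremum is over all $C2^{k_0}$-Lipschitz functions $\phi:\mathbb R\to[0,1]$.

Let $\tilde f$ be a conditionally independent copy of $f$ given $\mathcal G_{k_1}$. W.h.p. both are good and $\sup|f-\tilde f|\le C\sqrt k\,2^{-(k_0+b)/2}$. By Girsanov's theorem, the laws of $Z$ and $\tilde Z$ up to $s_1=2^{k/2}$ are at negligible total variation distance.

Define $s_2$ by $s_2^{-2/3}=2^{-k_0-b/2}$. Lemma 8 applies with $\eta_0\le C\sqrt k\,2^{-b/4}$. By Theorem 1, replacing the positions at time $s_2$ by the limits changes $\phi$ by at most $\Lambda2^{-b/2}$ w.h.p. This proves (3.1) with the law of $\tilde Z_\infty$ in place of $\pi$. Now average over $\tilde f$.

**Part 2: near ties are rare.** Put $j=k-C_0b$, where the integer $C_0$ is chosen in Part 3. Call $x$ *clean* if $\Delta_l(x)>\epsilon$ for $j-1\le l<k+b$. Let $\mathcal D_k$ be the set of points that are not clean.

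By Lemma 9(b), outside a set of negligible $\mu$-mass we have $\Delta_l\ge-\epsilon$ at all levels $k-k^{1/100}\le l<k+b$. Consider the $b$ consecutive blocks of $b$ levels that precede level $j-1$. For a point of $\mathcal D_k$ there are two possibilities.

First, all $\Delta_l$ may be positive on one of these blocks, say $[k_0,k_1)$. Apply Lemma 5 with $S$ a single level at which cleanness fails. Given $\mathcal G_{k_1+3}$, a dyadic interval $J$ of length $2^{-k_0}$ contains such a point with probability at most $Cbk^{1/20}\epsilon\le k^{-1/4}$.

Otherwise every block has a level with $|\Delta_l|\le\epsilon$. Put $k_1=j-1-b^2$, and cut a dyadic interval $J$ of length $2^{b-k_1}$ into $2^b$ pieces. Apply Lemma 5 to each piece, with $k_0=k_1$ and with one level of $S$ in every second block. The probability that $J$ contains such a point is at most
$$C2^b(2bk^{1/20}\epsilon)^{\lfloor b/2\rfloor}+(2b)^be^{-k^{1/20}}\le k^{-1/4}.$$

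By (3.1), we conclude that
$$\mu(\mathcal D_k)\le\sum_{i=1}^{b+1}\sum_J\pi_i(3J)1_{E_{i,J}}+\text{a negligible term}.\tag{3.2}$$
For each $i$, the intervals $J$ have a common length, and $\pi_i$ is the conditional mean of $\mu$ given the relevant $\mathcal G_{k_1+3}$. The event $E_{i,J}$ depends on $f$ in $5J$ and has conditional probability at most $k^{-1/4}$. In particular,
$$\mathbf E\mu(\mathcal D_k)\le k^{-1/5}.\tag{3.3}$$

**Part 3: the shape of a valley.** Call a dyadic interval $I$ of length $2^{-j-b}$ a *bottom* if
$$V(y)>\min_IV+\epsilon\big(\operatorname{dist}(y,I)-|I|\big)_+^{3/2}$$
for all $y$ outside the interior of $I$ with $\operatorname{dist}(y,I)\le2^{-j}$. Let $x_I$ be its minimizer, and put $V_I=V_{x_I,2^{-k}}$. (Minimizers are a.s. unique, by a Cameron–Martin shift, and zeros of $f$ are a.s. not dyadic.) A bottom is *isolated* if
$$V(y)-V(x_I)\ge\tfrac14\epsilon|y-x_I|^{3/2}\qquad\text{for }3\cdot2^{-k}\le|y-x_I|\le2^{-j}.\tag{3.4}$$
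Every clean point lies within $2^{1-k-b}$ of $x_I$ for some isolated bottom $I$.

The midpoints of distinct bottoms are at least $2^{-j-1}$ apart. Let $\chi_I$ be a $C2^j$-Lipschitz cutoff that equals $1$ within $2^{-j-3}$ of the midpoint of $I$ and vanishes beyond $2^{-j-2}$. Put
$$\mathcal G=\mathcal G_{j+b},\qquad\pi=\mathbf E[\mu\mid\mathcal G],\qquad m_I=\int\chi_I\,d\mu,\qquad w_I=\int\chi_I\,d\pi .$$
By (3.1), the sum of $|m_I-w_I|$ over the bottoms is negligible. The sum of $w_I$ over all $I$ is at most $2^b$.

Given $f$ outside $I$, the event that $I$ is a bottom has the form of $F$ in Lemma 3(b). After scaling $I$ to unit length, the increment of $f$ over $I$ is at most $C\sqrt k$, simultaneously for all $I$, w.h.p. We fix $C_0$ so large that, on this $\mathcal G$-measurable event,
$$\big|\mathbf E\big[1_{\{I\text{ is a bottom}\}}(\phi(V_I)-Q\phi)\mid\mathcal G\big]\big|\le C(1+\operatorname{Lip}\phi)\,4^{-b}.\tag{3.5}$$

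**Part 4: the weights become small.** Put
$$S_k=(\mu\otimes\mu)\{(x,x'):|x-x'|\le2^{-k}\}.$$
Let $I$ be an isolated bottom for which $V_I$ is $k$-split, and let $A_1,A_2,t_*$ be as in Lemma 10. There are only $O(k)$ possible values of $t_*$. So Theorem 1 and Lemma 9 hold for all of them, and at all levels near $k$, outside a single event of negligible probability.

Off this event, suppose that $\chi_I(Z_\infty)>0$. Since $k^{-3/8}=o(\epsilon)$, Lemma 9(b) and (3.4) give
$$V(Z_\infty)-V(x_I)\le Ck^{-3/8}2^{-3k/2}.$$
By Lemma 9(a), the same bound holds for $Z_{t_*}$. By (3.4) and (S1), both points lie in $A_1\cup A_2$.

Lemma 10 now gives $\mu(A_1),\mu(A_2)\ge cm_I$, up to errors whose sum over $I$ is negligible. Distances between points of $A_1$ and $A_2$ lie in $(2^{-k-1},2^{-k}]$. Therefore
$$S_k-S_{k+1}\ge c\sum_{I\text{ isolated and split}}w_I^2-\text{a negligible term}.\tag{3.6}$$

Suppose next that a split bottom is not isolated. By the definition of a bottom, (3.4) can fail only where $|y-x_I|<4|I|$. Thus $\Delta_l(x_I)\le\epsilon$ for some $l\in[j+b-3,k-2]$. Also $\Delta_k(x_I)\le K_0/k$, by (S2). Apply Lemma 5 with $k_0=j+1$, $k_1=j+b-3$ and $S=\{l,k\}$. The expected sum of $w_I$ over such bottoms is at most $Cbk^{1/10}\epsilon/k\le k^{-6/5}$.

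By Lemma 4 and (3.5),
$$\mathbf E\sum_{I\text{ split bottom}}w_I^2\ge\frac ck\,\mathbf E\sum_{I\text{ bottom}}w_I^2-\text{a negligible term}.$$
Finally, the sum of $m_I^2$ over the bottoms is at least $S_k-\mu(\mathcal D_k)$. Combining these facts with (3.3) and (3.6), we get
$$\mathbf ES_{k+1}\le(1-c/k)\,\mathbf ES_k+Ck^{-6/5}.$$
We may take $c<1/5$, and iteration gives $\mathbf ES_k=O(k^{-c})$, as in [R11, Lemma 3]. Since $S_k$ decreases, the Borel–Cantelli lemma along powers of $2$ gives $S_k\le k^{-c/2}$ eventually, a.s.

By (3.1), there is then $c_3>0$ such that, a.s. for large $k$,
$$\max_J\pi_i(3J)\le k^{-c_3}\tag{3.7}$$
for each sum in (3.2). The same holds for $\pi$ and the dyadic intervals of length $2^{-j}$.

Given the grid values, each inner sum in (3.2) divides into five sums of independent terms. Hoeffding's inequality and (3.7) show that
$$\mu(\mathcal D_k)\to0\qquad\mathbf P\text{-a.s.}\tag{3.8}$$

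**Part 5: the limit for the diffusion.** Let $\phi:\mathbb R\to[0,1]$ be Lipschitz with compact support. Given $t$, choose $k$ with $2^{-k}\le L^{1/4}\ell<2^{1-k}$, and put $t'=t-t^{3/4}$. The *core* of a bottom is the interval $|x-x_I|\le3\cdot2^{-k}$.

For an isolated bottom, (3.4) gives $t(\Phi-\Phi(x_I))\ge cL^{1/24}$ outside the core and within $L^{10}\ell$ of $x_I$. By (3.8), Theorem 1 and Lemma 9(a), with probability $1-o(1)$ there is an isolated bottom $I$ such that:

- $|Z_\infty-x_I|\le2^{1-k-b}$;
- $Z_{t'}$ lies in its core;
- $Z$ stays within $L^{10}\ell$ of $x_I$ after time $t'$.

Condition on $Z_{t'}$ lying in such a core. By Lemma 6(c), w.h.p. $Z$ visits both ends of the core before time $t$. The other alternative is excluded because $x_I$ is a minimizer.

Freeze the diffusion on $[t',t]$ and reflect it at $x_I\pm L^{10}\ell$. Run an independent stationary copy, whose law is proportional to $e^{-t'\Phi}dx/a$. This law gives the core mass $1-o(1)$. So, with probability $1-o(1)$, the copy is inside the core when our process first visits each end. The two processes therefore meet, and we couple them from then on.

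It follows that
$$\mathbb E\phi\big((\kappa(Z_\infty)t)^{2/3}(Z_t-Z_\infty)\big)=\sum_{I\text{ bottom}}w_I\Gamma_I(V_I)+o(1),\qquad\sum_{I\text{ bottom}}w_I=1+o(1).\tag{3.9}$$
Here $\theta_I=t\kappa2^{-3k/2}\asymp L^{3/8}$, with $\kappa$ evaluated at the midpoint of $I$, and
$$\Gamma_I(\mathsf v)=\int_{-3}^3\phi(\theta_I^{2/3}y)e^{-\theta_I\mathsf v(y)}dy\Big/\int_{-3}^3e^{-\theta_I\mathsf v(y)}dy .$$
The functional $\Gamma_I$ is $2\theta_I$-Lipschitz. By self-similarity, $Q\Gamma_I\to E\phi(\xi)$ uniformly in $I$.

By (3.5), the sum of $w_I(\Gamma_I(V_I)-Q\Gamma_I)$ over the bottoms has negligible conditional mean given $\mathcal G$. Group its terms by dyadic intervals $J$ of length $2^{-j}$. Each group is bounded by $C\pi(3J)$ and depends on $f$ in $5J$. On the event (3.7), Hoeffding's inequality bounds the probability of a deviation $k^{-c_3/4}$ by $C\exp(-ck^{c_3/2})$.

For each $k$, apply this bound to the $O(k^5)$ relevant times $t$ in a geometric grid of ratio $1+k^{-5}$. By (G1), $\Gamma_I(V_I)$ changes by $o(1)$ between grid times. The Borel–Cantelli lemma now shows that the left side of (3.9) tends to $E\phi(\xi)$ for $\mathbf P$-a.e. $f$.

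Remove one null set for all integer starting times, rational starting points, and $\phi$ in a countable dense family. The left side of (3.9) is equicontinuous in the starting point, by the interior gradient estimate. So the convergence holds for every starting point in $[-1,2]$.

**Part 6: the algorithm.** Fix such an $f$, which we may take to be $t$-good for large $t$. Let $Y$ be any perturbed diffusion. By Theorem 1, both for $Y$ and for $Z$, we may replace the limit by the position at time $t^2$ and evaluate $\kappa$ at the position at time $t$.

Lemma 8 on $[t,t^2]$, with $\tilde f=f$, then gives
$$\mathbb E\phi\big((\kappa(Y_\infty)t)^{2/3}(Y_t-Y_\infty)\big)=\mathbb Eg_t(Y_t)+o(1),$$
where
$$g_t(x)=\mathbb E_{t,x}\,\phi\big((\kappa(x)t)^{2/3}(x-Z_{t^2})\big).$$
The function $g_t$ has Lipschitz constant $\Lambda/\ell$ on windows. Apply Lemma 8 again, on $[s_1,t]$ with $s_1$ an integer. The quantity $\mathbb Eg_t(Y_t)$ differs from $\mathbb E\,\mathbb E_{s_1,Y_{s_1}}g_t(Z_t)$ by a term that tends to $0$ as $s_1\to\infty$, uniformly in $t$. By Part 5, $\mathbb E_{s_1,x}g_t(Z_t)\to E\phi(\xi)$ for $x\in[-1,2]$. Letting $t\to\infty$ and then $s_1\to\infty$, we obtain
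$$(\kappa(Y_\infty)t)^{2/3}(Y_t-Y_\infty)\xrightarrow{d}\xi .$$

Now take $Y$ from Lemma 11. Between the times $n$ and $\tau_n$, the drift moves $Y$ by at most $\Lambda n^{0.55-4/3}$ and the martingale part by at most $\Lambda n^{0.275-1}$, w.h.p. Both are $o(n^{-2/3})$. This proves (1.2). The almost sure bound follows from Theorem 1 along dyadic times.

The same proof applies to the algorithm conditioned on any event of positive probability in any $\mathcal F_m$. Hence the convergence is mixing in the sense of Rényi, which gives the joint convergence with $X_\infty$. ∎

### 3.1 Applications to generalized Pólya urns

In the urn of Hill, Lane and Sudderth [HLS80], one ball is added at each step. It is white with probability $F(X_n)$, where $X_n$ is the current fraction of white balls.

**Corollary 1.** *For almost every continuous urn function $F:[0,1]\to(0,1)$, in the sense of Wiener measure, and for every initial composition,*
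$$n^{2/3}(X_n-X_\infty)\xrightarrow{d}\Big(\frac{X_\infty(1-X_\infty)}2\Big)^{2/3}\xi,$$
*with $\xi$ independent of $X_\infty$.*

*Proof.* The drift is $f(x)=F(x)-x$, and this shift preserves null sets by the Cameron–Martin theorem. We have $n\gamma_{n+1}=1+O(1/n)$ and
$$\mathbb E_nU_{n+1}^2=F(X_n)(1-F(X_n))=X_n(1-X_n)+O(|f(X_n)|).$$
So (1.1) holds with $\gamma=1$ and $\sigma^2(x)=x(1-x)$. ∎

**Example 1.** Let $F_0:[0,1]\to(0,1)$ be any smooth urn function, for instance a linear one. Let $F=F_0+sB$, where $B$ is a Brownian path with normal initial value and $s>0$ is arbitrarily small, and consider the event that $0<F<1$. Dividing $f$ and $U_n$ by $s$, and multiplying $\gamma_n$ by $s$, puts us in the setting of Theorem 2. So the corollary holds with $2s$ in place of $2$, whichever of the three classical regimes $F_0$ belongs to.

### 3.2 A note on the limiting distribution

**Proposition 1.** *The variable $\xi$ is symmetric, and $P(|\xi|>x)\asymp x^{-3/2}$ as $x\to\infty$. In particular, it has infinite variance.*

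*Proof.* Symmetry is clear. The two halves of $\mathcal V$ are independent, so
$$P(\xi>x)\le Q\Big[\int_x^\infty e^{-\mathcal V}\Big]\cdot Q\Big[\Big(\int_{-\infty}^0e^{-\mathcal V}\Big)^{-1}\Big].$$
The first factor is $O(x^{-3/2})$ by (1.7). The second is finite, because
$$Q\Big(\int_0^\infty e^{-\mathcal V}<\delta/e\Big)\le Q\Big(\sup_{[0,1]}\mathcal V>\delta^{-3/2}\Big).$$

For the lower bound, put $\theta=k/(10M)$. By self-similarity, $P(|\xi|>\theta^{2/3}/2)$ is the expected mass of $\{|y|>1/2\}$ under the probability density proportional to $e^{-\theta\mathcal V}$. If $\mathcal V$ is $k$-split, this mass is at least $c$, by (S2) and (S3). By Lemma 4, that event has probability at least $c/k$. ∎

We close with two remarks on what has not been proved.

**Remark 1.** The exceptional set in Theorem 2 may depend on $\gamma$ and $\sigma$, though not on the algorithm. We claim no rate of convergence. The averaging in Part 5 takes place over a number of valleys for which we have only a lower bound that is a power of $\ln n$.

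**Remark 2.** For a fractional Brownian drift with Hurst index $H$, scaling suggests the normalization $n^{1/(1+H)}$. Our proof uses the Markov property of $(V,V')$ in Lemmas 1–4 and does not cover that case.
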